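# The Exact Cost of an Inexact Density Ratio in Off-Policy Evaluation of General Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

General value functions (GVFs) encode an agent's predictions about its future and its summaries of its past. The GenTD algorithm of Xu, Yang, Wang and Liang evaluates $k$ interrelated GVFs off-policy by reweighting temporal difference updates with a learned density ratio. Its error bound has a non-vanishing term caused by misspecification of that ratio. We determine when this term is necessary. For realizable forward GVFs, a safeguarded GenTD converges to the ground truth at rate $\mathcal O(1/T)$ with no bias, provided that the ratio class contains one weight whose relative error $\varepsilon$ satisfies $\gamma^2+\varepsilon^2<1$. Without realizability, we find the smallest error attainable with such a weight, including the constant, for every $k$. For one GVF, the optimal approximation factor is $1/\cos(\arcsin\gamma+\arcsin\varepsilon)$. GenTD attains it, no estimator improves on it, and no finite factor exists when $\gamma^2+\varepsilon^2\ge1$. For backward GVFs, a bias proportional to $\varepsilon$ is unavoidable even under realizability.

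## 1 Introduction

Many quantities in reinforcement learning obey Bellman equations. The second moment of the return and the gradient of the Q-function accumulate future signals, and are called **forward GVFs** [2]. The expected cost already paid on reaching a state accumulates past signals, and is a **backward GVF** [3]. The signal of one GVF often involves other GVFs, so several must be learned together, usually from off-policy data.

Off-policy fixed points of temporal difference (TD) learning can be arbitrarily inaccurate [4]. Xu et al. [1] therefore proposed GenTD, which multiplies each update by an estimate of the ratio $\rho$ between the stationary and the sampling distribution. Their main theorem states that

$$
\mathbb E|\theta_T-\theta^*|^2\le \mathcal O\Big(\frac{|\theta_0-\theta^*|^2}{T^2}\Big)+\mathcal O\Big(\frac1{\lambda_G^3T}\Big)+\mathcal O\Big(\frac{\varepsilon_\rho}{\lambda_G^2}\Big). \tag{1}
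$$

Here $\theta^*$ is the on-policy fixed point, $\lambda_G$ is a monotonicity constant, and $\varepsilon_\rho$ is the limiting error of the ratio estimator. They also bound the error of $\theta^*$ by $2/(1-\gamma_{\max})$ times the best approximation error.

Two difficulties remain. **First**, the last term of (1) persists even if the features represent the GVFs perfectly, and it makes the bound uninformative once $\varepsilon_\rho$ is of order $\lambda_G\le 1-\gamma_{\max}$. **Second**, without a lower bound one cannot tell whether this loss comes from the analysis, the algorithm or the problem. We therefore ask:

- *How accurate must the density ratio be for off-policy GVF evaluation, and what is the smallest error attainable at a given accuracy?*

**Our Contributions.** **(a)** We add a safeguard to GenTD and prove a bound in which the ratio error is multiplied by a Bellman residual. For realizable forward GVFs the bias disappears. This needs only one adequate weight in the ratio class, and the ratio estimator need not find it (Theorem 1). **(b)** We bound the distance to the ground truth for every relative ratio error $\varepsilon<\sqrt{1-\gamma_{\max}^2}$ (Theorem 2). **(c)** For forward GVFs, this bound is exactly optimal among all estimators, for any number of GVFs, discount factors and coupling strengths (Theorem 3). **(d)** For backward GVFs the bias cannot be removed. We also identify the optimal order $\lambda_G^{-2k}/T$ of the statistical term, which improves (1) for $k=1$ and corrects it for $k\ge2$ (Theorem 4).

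**Related Work.** Ratio-corrected TD was studied in [6, 7]. The closest recent results are those of van der Laan and Kallus [8, 9] on occupancy-weighted fitted Q-evaluation. They showed that the ratio error enters through its product with a Bellman residual, and the form of our bias term follows their observation. The main bound of [8] covers nonlinear classes, which we do not. It concerns a single forward value function, has factor $1/(1-\bar\gamma)$ for a contraction modulus $\bar\gamma>\gamma$, and leaves the constants of the ratio terms unspecified. Overmars et al. [13] give a stability condition for reversible chains. Our safeguard adapts Kolter's idea [4] of constraining the weights by a linear matrix inequality.

On-policy, the factor $1/\sqrt{1-\gamma^2}$ goes back to Tsitsiklis and Van Roy [10], and Mou et al. [11] proved minimax lower bounds for it. Instance-dependent factors appear in [12, 16]. Those of Amortila et al. [12] are optimal up to constants, but are expressed through the off-policy TD matrix rather than the accuracy of a ratio. To our knowledge, the exact factor and the threshold were not known for $\varepsilon>0$.

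Our upper bound uses the addition of operator angles, as in Gustafson [14]. Our lower bound combines a new multiplicative random walk with two known devices: the two-point equality case of Wielandt's inequality [17], and the hiding of labels in a large state space [11, 15].

## 2 Markov Decision Process and General Value Function

Let $\mathcal X=\mathcal S\times\mathcal A$ be a finite state-action space. The target policy induces a kernel $P$ on $\mathcal X$, which we assume irreducible, with stationary distribution $\mu$. For a distribution $\nu$, we write $\mathbb E_\nu$ for the expectation over $x\sim\nu$ and $x'\sim P(x,\cdot)$.

The Euclidean or Frobenius norm is $|\cdot|$. For functions of $(x,x')$, let $\|Z\|_\nu^2=\mathbb E_\nu|Z|^2$, with inner product $\langle\cdot,\cdot\rangle_\nu$. By stationarity, $F(x)$ and $F(x')$ have the same norm $\|F\|_\mu$, and $\|PF\|_\mu\le\|F\|_\mu$.

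### 2.1 Forward General Value Function

For $i=1,\dots,k$, fix a discount factor $\gamma_i\in(0,1)$, a signal $B_i:\mathcal X\to\mathbb R^{d_i}$, and coupling matrices $m_{ij}(x,x')$ for $j<i$. Let $\gamma_{\max}=\max_i\gamma_i$. We assume $|B_i|\le B_{\max}$ and $\|m_{ij}\|_{\rm op}\le M$. The forward GVFs with causal filtering [1] solve

$$
G_i(x)=B_i(x)+\mathbb E\Big[\gamma_iG_i(x')+\sum_{j<i}m_{ij}G_j(x')\,\Big|\,x\Big].
$$

### 2.2 Backward General Value Function

The backward GVFs solve the time-reversed equations

$$
G_i(x')=B_i(x')+\mathbb E_\mu\Big[\gamma_iG_i(x)+\sum_{j<i}m_{ij}G_j(x)\,\Big|\,x'\Big].
$$

We treat both directions together. In the forward case, put $(y,z)=(x,x')$ and $JZ=\mathbb E[Z\mid x]$. In the backward case, put $(y,z)=(x',x)$ and $JZ=Z$. The TD error of $F=(F_1,\dots,F_k)$ is

$$
\delta_i(F)=B_i(y)+\gamma_iF_i(z)+\sum_{j<i}m_{ij}F_j(z)-F_i(y),
$$

so that $\mathbb E_\mu[\delta_i(G)\mid y]=0$. Define the coupling strengths and noise levels

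$$
a_{ij}=\sup_{\|F\|_\mu=1}\|J[m_{ij}F(z)]\|_\mu\le M,\qquad \sigma_i=\|J\delta_i(G)\|_\mu .
$$

For forward GVFs, $\sigma_i=0$ and $a_{ij}$ is the operator norm of the block $A_{i,j}$ of [1].

## 3 Off-Policy Evaluation of GVFs: Formulation and Algorithm

### 3.1 Problem Formulation

As in [1], we observe independent transitions $(x_t,x_t')$, where $x_t$ follows an unknown distribution $D>0$. Each transition comes with its values of $B_i(y)$ and $m_{ij}(x,x')$. The density ratio is $\rho=\mu/D$. The goal is to estimate each $G_i$ in the norm $\|\cdot\|_\mu$.

### 3.2 Linear Function Approximation

Let $G_i(\theta)=\theta_i^\top\phi_i$, where $|\phi_i|\le1$. The matrix $\theta_i$ ranges over a compact convex set $\Theta_i$ inside the ball of radius $R$ about the origin. Define

$$
\zeta=\min_i\lambda_{\min}(\mathbb E_\mu\phi_i\phi_i^\top),\qquad \lambda_G=(1-\gamma_{\max})\zeta,\qquad b_i=\min_{\theta_i\in\Theta_i}\|G_i(\theta)-G_i\|_\mu .
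$$

We assume $\zeta>0$, and call the problem *realizable* if every $b_i$ is zero.

The TD direction is $g_i(x,x',\theta)=-\phi_i(y)\delta_i(G(\theta))^\top$. For a weight $w:\mathcal X\to\mathbb R$, its weighted mean is $g_i^w(\theta)=\mathbb E_D[w(x)g_i(x,x',\theta)]$. The *margin* of $w$ is

$$
\Lambda(w)=\min_i\min_{|c|=1}c^\top A_i(w)c,\qquad A_i(w)=\mathbb E_D\big[w(x)\phi_i(y)(\phi_i(y)-\gamma_i\phi_i(z))^\top\big].
$$

If $\Lambda(w)>0$, there is a unique $\theta^w\in\prod_i\Theta_i$ such that

$$
\langle g_i^w(\theta^w),\theta_i-\theta_i^w\rangle\ge0\qquad\text{for all }i\text{ and all }\theta_i\in\Theta_i. \tag{2}
$$

Indeed, once the lower levels are fixed, level $i$ is a strongly monotone affine variational inequality. The target in (1) is $\theta^*=\theta^\rho$.

### 3.3 Safeguarded GenTD and Comparison to GenTD

**Learning Density Ratio.** The ratio class consists of the weights $w_v=\psi^\top v$. Here $|\psi|\le1$, $\zeta_\psi=\lambda_{\min}(\mathbb E_D\psi\psi^\top)>0$, and $v$ lies in a compact convex set $R_\rho$ on which $|v|\le W$. We allow any ratio estimator with the following property.

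**Assumption 1.** The estimate $v_t\in R_\rho$ depends only on the first $t-1$ online samples, and $\mathbb E|v_t-v^*|^2\le C_\rho^2/t$ for some fixed $v^*\in R_\rho$.

We write $w^*=w_{v^*}$ and, as in (1), $\varepsilon_\rho=\|w^*-\rho\|_D$. Assumption 1 is the property of GradientDICE [5] on which the proof of (1) relies. Appendix B.1 verifies it for the least-squares form of that method. A constant sequence also satisfies it.

**Safeguarding the Ratio.** Nothing forces $w^*$ to have a positive margin. We therefore project each estimate onto the weights whose empirical margin is large enough.

> **Algorithm 1: Safeguarded GenTD**
>
> **Input:** $\lambda>0$ and an initial point in $\prod_i\Theta_i$.
>
> 1. Draw $T$ pilot samples, and define $\hat\Lambda$ by replacing $\mathbb E_D$ with their average.
> 2. Set $\hat R_\rho=\{v\in R_\rho:\hat\Lambda(w_v)\ge2\lambda\}$. If this set is empty, use $R_\rho$.
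> 3. For $t=1,\dots,T-1$, draw a fresh online sample and update, for all $i$,
> $$\bar v_t=\mathrm{Proj}_{\hat R_\rho}(v_t),\qquad \theta_{i,t+1}=\mathrm{Proj}_{\Theta_i}\Big(\theta_{i,t}-\frac{2}{\lambda(t+1)}\,w_{\bar v_t}(x_t)\,g_i(x_t,x_t',\theta_t)\Big).$$

The set $\hat R_\rho$ is convex. It is cut out by $k$ linear matrix inequalities whose sizes do not depend on the output dimensions $d_i$. Taking $\hat R_\rho=R_\rho$ recovers the GenTD update.

## 4 Main Theorems

We first show that an inexact ratio turns each test function through a bounded angle. We then derive the convergence rate, the guarantee relative to the ground truth, and the lower bounds.

**Definition 1.** A weight $w$ is *$\varepsilon$-accurate* if $u=w/\rho$ satisfies
$$\|(u(x)-1)f(y)\|_\mu\le\varepsilon\|f\|_\mu$$
for every $i$ and every $f=\theta_i^\top\phi_i$, with $\theta_i$ unconstrained.

Each of the conditions $\max_x|u(x)-1|\le\varepsilon$ and $\|u-1\|_\mu\le\varepsilon\sqrt\zeta$ is sufficient. The second allows $w$ to take negative values.

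**Proposition 1 (Angle bound).** *Let $w$ be $\varepsilon$-accurate with $\varepsilon<1$. For $f$ as in Definition 1 and $U=u(x)f(y)$,*

$$
\langle U,f(y)\rangle_\mu\ \ge\ \tfrac12\|U\|_\mu^2+\tfrac12(1-\varepsilon^2)\|f\|_\mu^2\ \ge\ \sqrt{1-\varepsilon^2}\,\|U\|_\mu\|f\|_\mu .
$$

**Proposition 2 (Monotonicity).** *Every weight satisfies $\Lambda(w)\ge\lambda_G-2\|w-\rho\|_D$. If $w$ is $\varepsilon$-accurate and $\gamma_{\max}^2+\varepsilon^2<1$, then*

$$
\Lambda(w)\ge\tfrac12\zeta(1-\gamma_{\max}^2-\varepsilon^2).
$$

This is monotonicity within each level. The joint monotonicity asserted in [1, Proposition 2] can fail for $k\ge2$. With one state, unit features, $k=2$ and $m_{21}=1$, the mean update has matrix $\begin{pmatrix}1-\gamma&0\\-1&1-\gamma\end{pmatrix}$. Its quadratic form at $(1,1)$ is $1-2\gamma$, which is negative for $\gamma>1/2$. Our proofs therefore proceed level by level.

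Let $\delta_*^2=\sum_i\|J\delta_i(G(\theta^*))\|_D^2$. For forward GVFs, this is the squared Bellman residual of $\theta^*$.

**Theorem 1 (Convergence rate).** *Suppose Assumption 1 holds and the ratio class contains a weight $w^\circ$ with $\Lambda(w^\circ)\ge3\lambda$. Put $\varepsilon_\circ=\|w^\circ-\rho\|_D$. Then Algorithm 1 satisfies*

$$
\mathbb E|\theta_T-\theta^*|^2\le\mathcal O\Big(\frac1{\lambda^{2k}T}\Big)+\mathcal O\Big(\frac{(\varepsilon_\rho+\varepsilon_\circ)^2\,\delta_*^2}{\lambda^{2k}}\Big). \tag{3}
$$

*For realizable forward GVFs, $G(\theta^*)=G$ and the second term is zero.*

*If $\Lambda(w^*)\ge3\lambda$, then also $\mathbb E|\theta_T-\theta^{w^*}|^2=\mathcal O(\lambda^{-2k}/T)$, and the safeguard may be omitted. The hidden constants depend only on $k,B_{\max},M,R,W,C_\rho$ and $\zeta_\psi$.*

By Proposition 2, any $\varepsilon$-accurate member of the class with $\gamma_{\max}^2+\varepsilon^2<1$ can serve as $w^\circ$, with $\lambda=\zeta(1-\gamma_{\max}^2-\varepsilon^2)/6$. Realizable forward GVFs are then learned without bias, however large $\varepsilon_\rho$ is.

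To compare with (1), take $k=1$. If $\varepsilon_\rho>\lambda_G/4$, the last term of (1) is at least of constant order. Otherwise we may take $w^\circ=w^*$ and $\lambda=\lambda_G/6$, and (3) becomes
$$\mathcal O\big(1/(\lambda_G^2T)\big)+\mathcal O\big(\varepsilon_\rho^2\delta_*^2/\lambda_G^2\big).$$
The square on $\varepsilon_\rho$ is implicit in the proof in [1]. The gains in this regime are one power of $\lambda_G$ and the factor $\delta_*^2$.

We next compare the limit of the algorithm directly with the ground truth.

**Theorem 2 (Convergence to ground truth).** *Let $w$ be $\varepsilon$-accurate with $\gamma_{\max}^2+\varepsilon^2<1$. For $i=1,\dots,k$, let $r_i\ge b_i$ be the unique solution of*

$$
\sqrt{1-\varepsilon^2}\sqrt{r_i^2-b_i^2}=\gamma_ir_i+\varepsilon\sqrt{b_i^2+\sigma_i^2}+\sum_{j<i}a_{ij}r_j. \tag{4}
$$

*Then $\|G_i(\theta^w)-G_i\|_\mu\le r_i$. Moreover,*

$$
r_i\le K(\gamma_i,\varepsilon)\,b_i+\frac{\varepsilon\sigma_i+\sum_{j<i}a_{ij}r_j}{\sqrt{1-\varepsilon^2}-\gamma_i},\qquad K(\gamma,\varepsilon)=\frac1{\cos(\arcsin\gamma+\arcsin\varepsilon)}, \tag{5}
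$$

*and $r_1=K(\gamma_1,\varepsilon)b_1$ in the forward case.*

*If Assumption 1 holds with $w^*=w$, and $\lambda=\zeta(1-\gamma_{\max}^2-\varepsilon^2)/6$, then with or without the safeguard*

$$
\big(\mathbb E\|G_i(\theta_T)-G_i\|_\mu^2\big)^{1/2}\le r_i+\mathcal O(\lambda^{-k}T^{-1/2}).
$$

For example, let $k=1$ and $\gamma=0.99$. A direct comparison of the weighted and stationary norms gives a contraction when $\gamma^2(1+\varepsilon)/(1-\varepsilon)<1$, which allows ratio errors of about 1%. Theorem 2 allows about 14%. At a 10% error its forward factor is below 25, whereas the factor in [1] is 200 with the exact ratio.

The next theorem shows that (4) cannot be improved for forward GVFs. An *estimator* is any possibly randomized map from $T$ samples to functions $\hat G_i$, which need not be linear in the features. It may know $D$, the signals, the features and the weight.

**Theorem 3 (Exact optimality for forward GVFs).** *Fix $k$, discount factors $\gamma_i$, and $\varepsilon\ge0$ with $\gamma_{\max}^2+\varepsilon^2<1$. Fix numbers $b_i>0$ and $a_{ij}\ge0$, and let $r_i$ solve (4) with $\sigma_i=0$. For every $\vartheta<1$ there is $\tau>0$ such that, for every $T$, some finite family of forward problems has the following properties.*

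1. *The problems share $\mathcal X$, $D$, the signals, two features per level, and a constant weight $w$. Each satisfies $\max_x|w/\rho(x)-1|\le\varepsilon$.*
2. *Each has coupling strengths $a_{ij}$ and approximation errors at most $\tau b_i$. The values of $\zeta$, $M$, $B_{\max}$, $R$ and $w$ do not depend on $T$.*
3. *Every estimator satisfies $\mathbb E\|\hat G_i-G_i\|_\mu^2\ge\vartheta(\tau r_i)^2$ for all $i$, on average over the family.*

With $\sigma_i=0$, the solution of (4) is homogeneous and increasing in $(b_1,\dots,b_k)$. Theorem 2 therefore gives error at most $\tau r_i+\mathcal O(T^{-1/2})$ on these same problems, and the two bounds meet.

For $k=1$, the optimal approximation factor is thus exactly $K(\gamma,\varepsilon)$. This factor diverges as $\varepsilon\uparrow\sqrt{1-\gamma^2}$. Consequently, when $\gamma^2+\varepsilon^2\ge1$, no estimator has a finite factor depending only on $\gamma$ and $\varepsilon$. These statements concern guarantees that are uniform in $|\mathcal X|$, as (1) is.

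**Comparison between Forward and Backward GVFs.** Under realizability, (4) gives $r_1=0$ in the forward case and $r_1=\varepsilon\sigma_1/(\sqrt{1-\varepsilon^2}-\gamma_1)$ in the backward case. The last theorem shows that this difference is intrinsic, and that the statistical term of (3) has the right order.

**Theorem 4.** *Consider realizable problems with $\gamma_i=\gamma$, $B_{\max}=M=1$, $R=2$ and $\zeta\ge1/4$.*

*(a) Let $T\ge(1-\gamma)^{-2k}$. In either direction, and even when $D=\mu$, every estimator has worst-case error*
$$\mathbb E\|\hat G_k-G_k\|_\mu^2\ge\frac{\gamma^2}{50(1-\gamma)^{2k}T}.$$

*(b) Let $0<\varepsilon\le(1-\gamma)^k$ and let $T$ be arbitrary. Over backward problems with a known weight satisfying $\max|w/\rho-1|\le\varepsilon$, every estimator has worst-case error*
$$\mathbb E\|\hat G_k-G_k\|_\mu^2\ge\frac{\gamma^2\varepsilon^2}{32(1-\gamma)^{2k}}.$$

For $\gamma\ge1/2$, the problems used in the proof admit $\lambda\asymp\lambda_G\asymp1-\gamma$. Those in (b) also have $\|w-\rho\|_D=\mathcal O(\varepsilon)$ and $\delta_*=\mathcal O(1)$. So neither term of (3) can be improved in order. In particular, a statistical term of order $\lambda_G^{-3}/T$ is unattainable for $k\ge2$.

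## 5 Conclusion

For forward GVFs, a weight of relative error $\varepsilon$ yields a finite approximation factor exactly when $\gamma^2+\varepsilon^2<1$. In that range, (4) gives the optimal error and GenTD attains it. A safeguard removes the bias under realizability even if the ratio estimator converges to a poor weight. Backward GVFs retain a bias. We have matched its order for small $\varepsilon$, but its exact constant remains open. Our analysis assumes independent samples, discount factors below one, and a known lower bound on the margin.

# Supplementary Materials

## A Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Expanding $\|U-f(y)\|_\mu^2\le\varepsilon^2\|f\|_\mu^2$ gives the first inequality. The second is the inequality of arithmetic and geometric means. ∎

**Proof of Proposition 2.** Fix $i$ and a unit vector $c$. Let $f=c^\top\phi_i$, regarded as the first coordinate of an $\mathbb R^{d_i}$-valued function, and let $U=u(x)f(y)$. Then $\|f\|_\mu^2\ge\zeta$ and

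$$
c^\top A_i(w)c=\langle U,f(y)-\gamma_if(z)\rangle_\mu .
$$

For $w=\rho$, this is at least $(1-\gamma_i)\|f\|_\mu^2\ge\lambda_G$. Also $\|A_i(w)-A_i(\rho)\|_{\rm op}\le2\mathbb E_D|w-\rho|$, which proves the first claim.

For an $\varepsilon$-accurate weight, Proposition 1 gives

$$
c^\top A_i(w)c\ge\tfrac12\|U\|_\mu^2-\gamma_i\|U\|_\mu\|f\|_\mu+\tfrac12(1-\varepsilon^2)\|f\|_\mu^2\ge\tfrac12(1-\gamma_i^2-\varepsilon^2)\|f\|_\mu^2 .\qquad∎
$$

## B Proof of Theorem 1

### B.1 Supporting Lemmas

**Verification of Assumption 1.** The stationarity conditions of linear GradientDICE form a linear system $\bar Hs=p$. Here $p$ is a fixed vector, $\bar H$ is the mean of a bounded matrix function of one sample, and $v$ is a block of $s$. Suppose $\bar H$ has smallest singular value $\varsigma>0$, and let $s^*$ be the solution.

Let $v^*$ be the projection of the $v$-block of $s^*$ onto $R_\rho$. Define $v_t$ in the same way from the empirical matrix $\hat H$ of $t-1$ samples. Choose any point of $R_\rho$ if $t=1$ or $\hat H$ is singular.

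If $|\hat H-\bar H|\le\varsigma/2$, then $|v_t-v^*|\le2|s^*||\hat H-\bar H|/\varsigma$. Otherwise $|v_t-v^*|\le2W\le4W|\hat H-\bar H|/\varsigma$. Since $\mathbb E|\hat H-\bar H|^2=\mathcal O(1/t)$, Assumption 1 follows.

**Lemma 1.** *If $|w|\le W$ and $\Lambda(w)\ge\lambda$, then for $E=\theta-\theta'$,*

$$
\langle g_i^w(\theta)-g_i^w(\theta'),E_i\rangle\ge\lambda|E_i|^2-WM|E_i|\sum_{j<i}|E_j|.
$$

*Proof.* The difference $g_i^w(\theta)-g_i^w(\theta')$ equals
$$A_i(w)E_i-\sum_{j<i}\mathbb E_D\big[w(x)\phi_i(y)(m_{ij}E_j^\top\phi_j(z))^\top\big].$$
Apply the margin bound to each column of $E_i$. The $j$-th summand has norm at most $WM|E_j|$. ∎

**Lemma 2.** *Run the updates of Algorithm 1 with a fixed nonempty closed convex set $\hat R_\rho\subseteq R_\rho$. Let $\bar v=\mathrm{Proj}_{\hat R_\rho}(v^*)$ and $w=w_{\bar v}$. If $\Lambda(w)\ge\lambda$, then*

$$
\mathbb E|\theta_t-\theta^w|^2=\mathcal O(\lambda^{-2k}/t),\qquad |\theta^w-\theta^*|=\mathcal O(\lambda^{-k}\|w-\rho\|_D\,\delta_*).
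$$

*Proof.* We have $\lambda\le\Lambda(w)\le2W$ and $|g_i|\le D_g:=B_{\max}+(2+kM)R$. Define recursively

$$
\beta_i=D_gC_\rho+WM\sum_{j<i}C_j,\qquad C_i=\frac2\lambda(WD_g+\beta_i).
$$

Then $C_i=\mathcal O(\lambda^{-i})$. Put $E_{i,t}=\theta_{i,t}-\theta_i^w$ and $e_{i,t}=\mathbb E|E_{i,t}|^2$. We show by induction on $i$ that $e_{i,t}\le C_i^2/t$ for all $t$. The case $t=1$ holds because $C_i\ge D_g\ge2R$.

Given the past, the mean update direction is $g_i^{w_{\bar v_t}}(\theta_t)$. Projections are nonexpansive, so this direction differs from $g_i^w(\theta_t)$ by at most $D_g|v_t-v^*|$. By (2) and Lemma 1, its inner product with $E_{i,t}$ is at least

$$
\lambda|E_{i,t}|^2-Z_t|E_{i,t}|\ge\frac\lambda2|E_{i,t}|^2-\frac{Z_t^2}{2\lambda},\qquad Z_t=D_g|v_t-v^*|+WM\sum_{j<i}|E_{j,t}|.
$$

Assumption 1, the induction hypothesis and Minkowski's inequality give $\mathbb EZ_t^2\le\beta_i^2/t$. Expanding the squared error after one projected step yields

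$$
e_{i,t+1}\le\frac{t-1}{t+1}e_{i,t}+\frac{2\beta_i^2}{\lambda^2t(t+1)}+\frac{4W^2D_g^2}{\lambda^2(t+1)^2}.
$$

Hence $t(t+1)e_{i,t+1}\le(t-1)t\,e_{i,t}+C_i^2$. Summing over $t$ gives $e_{i,t+1}\le C_i^2/(t+1)$, which proves the first claim.

For the second claim, put $E=\theta^w-\theta^*$. Condition (2) for $w$ and for $\rho$ gives $\langle g_i^w(\theta^w),E_i\rangle\le0\le\langle g_i^\rho(\theta^*),E_i\rangle$. Therefore

$$
\langle g_i^w(\theta^w)-g_i^w(\theta^*),E_i\rangle\le|g_i^\rho(\theta^*)-g_i^w(\theta^*)|\,|E_i|.
$$

In both directions,
$$g_i^\rho(\theta^*)-g_i^w(\theta^*)=\mathbb E_D\big[(w-\rho)(x)\,\phi_i(y)\,(J\delta_i(G(\theta^*)))^\top\big],$$
and this has norm at most $\|w-\rho\|_D\delta_*$. Lemma 1 now gives $\lambda|E_i|\le\|w-\rho\|_D\delta_*+WM\sum_{j<i}|E_j|$. Induction on $i$ finishes the proof. ∎

### B.2 Proof of Theorem 1

The tensor $\Psi_i=\psi(x)\otimes\phi_i(y)\otimes(\phi_i(y)-\gamma_i\phi_i(z))$ has norm at most 2. Its pilot average $\hat\Psi_i$ thus satisfies $\mathbb E|\hat\Psi_i-\mathbb E_D\Psi_i|^2\le4/T$. Moreover,

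$$
\sup_{v\in R_\rho}|\hat\Lambda(w_v)-\Lambda(w_v)|\le W\max_i|\hat\Psi_i-\mathbb E_D\Psi_i|.
$$

The left side therefore exceeds $\lambda$ with probability at most $4kW^2/(\lambda^2T)$. Squared parameter errors never exceed $4kR^2$, so this event contributes $\mathcal O(\lambda^{-2}/T)=\mathcal O(\lambda^{-2k}/T)$.

Condition on a pilot sample outside this event. Every $v\in R_\rho$ with margin at least $3\lambda$ then belongs to $\hat R_\rho$, and every member of $\hat R_\rho$ has margin at least $\lambda$. So Lemma 2 applies. Write $w^\circ=w_{v^\circ}$. Since $v^\circ\in\hat R_\rho$,

$$
\|w_{\bar v}-\rho\|_D\le|\bar v-v^\circ|+\varepsilon_\circ\le|v^*-v^\circ|+\varepsilon_\circ\le\frac{2(\varepsilon_\rho+\varepsilon_\circ)}{\sqrt{\zeta_\psi}}.
$$

Combining this with the two bounds of Lemma 2 proves (3). If $\Lambda(w^*)\ge3\lambda$, then $\bar v=v^*$ with or without the safeguard, and Lemma 2 gives the statement about $\theta^{w^*}$.

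Finally, in a realizable problem the true parameter makes every $g_i^\rho$ vanish, so it equals $\theta^*$. In the forward case $J\delta_i(G)=0$, and hence $\delta_*=0$. ∎

## C Proof of Theorem 2

All norms and inner products in this section are taken under $\mu$. Define
$$L_i(r)=\sqrt{1-\varepsilon^2}\sqrt{r^2-b_i^2}-\gamma_ir,\qquad r\ge b_i.$$
This function starts at a nonpositive value and has slope at least $\sqrt{1-\varepsilon^2}-\gamma_i>0$. So (4) has a unique solution.

Let $\Delta_i=G_i(\theta^w)-G_i$, and suppose $\|\Delta_j\|\le r_j$ for all $j<i$. Let $\bar F$ be the best approximation of $G_i$ with parameter in $\Theta_i$. Write $\Delta_i=e+o$, where $e=G_i(\theta^w)-\bar F$ and $o=\bar F-G_i$. Then $\|o\|=b_i\le\|\Delta_i\|$, and convexity gives $\langle e,o\rangle\ge0$.

If $e=0$, then $\|\Delta_i\|=b_i\le r_i$. Otherwise put $U=u(x)e(y)$, which is nonzero because $\varepsilon<1$, and put $Z=J\delta_i(G)$.

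Testing (2) at the parameter of $\bar F$ gives $\langle U,\delta_i(G(\theta^w))\rangle\ge0$. We also have

$$
\delta_i(G(\theta^w))=\delta_i(G)-\Delta_i(y)+\gamma_i\Delta_i(z)+\sum_{j<i}m_{ij}\Delta_j(z).
$$

Since $J$ is an orthogonal projection and $JU=U$, it follows that

$$
\langle U,\Delta_i(y)-Z\rangle\le\|U\|\Big(\gamma_i\|\Delta_i\|+\sum_{j<i}a_{ij}r_j\Big). \tag{6}
$$

Next let $\hat e=e/\|e\|$ and decompose $\Delta_i=c\hat e+o'$ with $o'\perp\hat e$. Here $c\ge0$, and $o'$ is the component of $o$ orthogonal to $\hat e$. Thus $\|o'\|\le b_i$ and $c\ge\sqrt{\|\Delta_i\|^2-b_i^2}$.

The Bellman equation makes $Z$ orthogonal to every function of $y$. Hence $o'(y)-Z$ is orthogonal to $\hat e(y)$ and has norm at most $\sqrt{b_i^2+\sigma_i^2}$.

By Proposition 1, the unit vector $U/\|U\|$ has component at least $\sqrt{1-\varepsilon^2}$ along $\hat e(y)$. Its orthogonal component therefore has norm at most $\varepsilon$. Consequently,

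$$
\frac{\langle U,\Delta_i(y)-Z\rangle}{\|U\|}\ge\sqrt{1-\varepsilon^2}\sqrt{\|\Delta_i\|^2-b_i^2}-\varepsilon\sqrt{b_i^2+\sigma_i^2}. \tag{7}
$$

Together, (4), (6) and (7) give $L_i(\|\Delta_i\|)\le L_i(r_i)$. So $\|\Delta_i\|\le r_i$.

To prove (5), put $\alpha=\arcsin\varepsilon$ and $\beta=\arcsin\gamma_i$, so that $\alpha+\beta<\pi/2$. Then

$$
L_i\big(K(\gamma_i,\varepsilon)b_i\big)=b_i\,\frac{\cos\alpha\sin(\alpha+\beta)-\sin\beta}{\cos(\alpha+\beta)}=\varepsilon b_i .
$$

By (4), $0\le L_i(r_i)-\varepsilon b_i\le\varepsilon\sigma_i+\sum_{j<i}a_{ij}r_j$. The slope bound gives (5), with equality for $i=1$ in the forward case.

The finite-time statement follows from Proposition 2, Theorem 1, and $\|G_i(\theta)-G_i(\theta')\|\le|\theta_i-\theta_i'|$. ∎

## D Proofs of Theorems 3 and 4

### D.1 Supporting Lemmas

All problems below have one action and scalar GVFs. We first define each problem on a finite set of *types*. A type is either a pair $(c,\ell)$, consisting of a *cell* $c$ and a *label* $\ell=\pm1$, or an unlabelled *hub*. The distribution $D$, the signals and the features will not depend on the label.

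The *$N$-fold expansion* replaces each cell by $2N$ states and leaves the hubs unchanged. A *labelling* gives each label to exactly $N$ states of every cell. The mass of a type, under $D$ and in each row of $P$, is divided equally among its states. Signals, features and couplings are inherited from the types.

The stationary distribution and the reversed kernel are then also divided equally. So $\rho$, $G$, $\zeta$, the approximation errors and the forward coupling strengths are those of the problem on types. The distribution $D$, the signals and the features do not depend on the labelling.

**Lemma 3.** *Draw a uniform labelling, then $T$ samples and an independent test state $x_0\sim\mu$. On a suitable probability space there is an event $\mathcal E$ with the following properties.*

- *It is independent of the $2T+1$ sampled types. Its probability depends only on $N$ and $T$, and is at least $1-(2T+1)^2/N$.*
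- *Given $\mathcal E$ and the types, the sampled non-hub states are uniformly distributed distinct members of their cells. In particular, this conditional law does not depend on the labels or on $P$.*

*Proof.* For each cell, draw a uniform bijection from $\{\pm1\}\times[N]$ onto its states. This induces a uniform labelling. Draw the $2T+1$ types, attach to each an independent uniform index in $[N]$, and apply the bijections to obtain the states. Let $\mathcal E$ be the event that all indices differ. A union bound gives its probability. The last assertion holds because a uniform bijection maps distinct points to uniformly distributed distinct points. ∎

### D.2 Proof of Theorem 3

We construct a chain on which (6) and (7) are almost equalities, and then hide the sign of the error.

**Step 1: The extremal angles.** For $\ell=\pm1$, let

$$
q_\ell=\frac{1-\ell\varepsilon}2,\qquad u_\ell=1+\ell\varepsilon,\qquad \kappa_\ell=\frac{u_\ell}{\sqrt{1-\varepsilon^2}}.
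$$

The product $q_\ell u_\ell$ does not depend on $\ell$. In $L^2(q)$, the functions $\kappa$ and $\ell$ are orthonormal, with $\langle\kappa,1\rangle=\sqrt{1-\varepsilon^2}$ and $\langle\ell,1\rangle=-\varepsilon$. Put

$$
t_i=\arcsin(b_i/r_i),\qquad \beta_i=t_i+\arcsin\varepsilon,\qquad h_i(\ell)=\kappa_\ell\cos\beta_i-\ell\sin\beta_i .
$$

Then $h_i$ is a unit vector with $\langle h_i,1\rangle=\cos t_i$, and (4) reads

$$
r_i\cos\beta_i=\gamma_ir_i+\sum_{j<i}a_{ij}r_j. \tag{8}
$$

Fix an integer $n\ge3$. Choose a unit vector $\tilde h_i\in L^2(q)$ with nonzero entries and within distance $1/n$ of $h_i$.

**Step 2: A multiplicative random walk.** The cells are the pairs $(i,\xi)$ with $i\le k$ and $\xi\in\{0,\dots,n-1\}^4$. The four coordinates of $\xi$ are indexed by pairs of labels $(\ell,\ell')$, with unit vectors $\mathbf e_{\ell\ell'}$. Let $\Omega$ be the set of types $(i,\xi,\ell)$. Define

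$$
\chi_i(\xi)=\prod_{\ell,\ell'}\Big(\frac{\kappa_\ell}{\tilde h_i(\ell')}\Big)^{\xi_{\ell\ell'}},\qquad \mu_0(i,\xi,\ell)\propto q_\ell\,\chi_i(\xi)^{-2},
$$

where $\mu_0$ is normalized to be a probability distribution on $\Omega$.

Let $Q_0$ move $(i,\xi,\ell)$ to $(i,\xi+\mathbf e_{\ell\ell'},\ell')$ with probability $q_{\ell'}\tilde h_i(\ell')^2$, omitting moves that leave $\Omega$. This kernel is substochastic. Up to the normalization of $\mu_0$, the mass entering $(i,\xi',\ell')$ is at most

$$
\sum_\ell q_\ell\,\chi_i(\xi')^{-2}\frac{\kappa_\ell^2}{\tilde h_i(\ell')^2}\;q_{\ell'}\tilde h_i(\ell')^2=q_{\ell'}\chi_i(\xi')^{-2}.
$$

Hence $\mu_0Q_0\le\mu_0$. Now set

$$
Q(\omega,\omega')=(1-2/n)Q_0(\omega,\omega')+\mu_0(\omega')/n .
$$

All entries of $Q$ are positive. Its exit probability $\mathrm{out}=1-Q\mathbf 1$ is at least $1/n$. The measure $\mu_0-\mu_0Q$ is positive, with total mass $m_0=\mu_0(\mathrm{out})$. Put $\bar\mu=\mu_0/(1+m_0)$.

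Add $2k$ hubs $\star_i^\pm$. Let $f_i$ be a multiple of $\chi_i$ on the types with first coordinate $i$, and zero on all other types, including the hubs. Scale it so that $\bar\mu(f_i^2)=1$. Under the probability measure $f_i^2\bar\mu$, the point $\xi$ is uniform and the label is independent of it with law $q$. Thus

$$
\Delta_i=f_ih_i(\ell),\qquad \tilde\Delta_i=f_i\tilde h_i(\ell),\qquad V_i=f_i\kappa_\ell
$$

are unit vectors in $L^2(\bar\mu)$. With $Y_i=-r_i\sin\beta_i\,\ell f_i$, equation (8) gives

$$
r_i\Delta_i=Y_i+\Big(\gamma_ir_i+\sum_{j<i}a_{ij}r_j\Big)V_i. \tag{9}
$$

**Step 3: Two problems.** Let $\eta=\pm\eta_0$, where $\eta_0>0$ is small and is chosen after $n$. Let $P$ equal $Q$ on $\Omega\times\Omega$, and set

$$
P(\omega,\star_i^\pm)=\frac{\mathrm{out}(\omega)}{2k}\pm\frac{\eta Y_i(\omega)}{2\gamma_i},\qquad P(\star_i^\pm,\cdot)=\frac{\mu_0-\mu_0Q}{m_0}.
$$

For small $\eta_0$, this is an irreducible aperiodic kernel. Balancing the flows shows that its stationary distribution equals $\bar\mu$ on $\Omega$, and that

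$$
\mu(\star_i^\pm)=\frac{m_0}{2k(1+m_0)}\pm\frac{\eta\,\bar\mu(Y_i)}{2\gamma_i}.
$$

Let $\nu$ equal $u_\ell\bar\mu$ on $\Omega$ and $m_0/(2k(1+m_0))$ at each hub. Let the constant $w$ be the total mass of $\nu$, and put $D=\nu/w$. Then $D$ depends neither on the label nor on $\eta$.

We have $w/\rho=\nu/\mu$, which equals $1\pm\varepsilon$ on $\Omega$. If $\varepsilon>0$, its values at the hubs lie in $[1-\varepsilon,1+\varepsilon]$ for small $\eta_0$. If $\varepsilon=0$, they equal 1 because $\bar\mu(Y_i)=0$.

Let $B_i$ equal $\pm1$ at $\star_i^\pm$ and zero elsewhere. Take $\phi_i=(f_i/\max|f_i|,\,B_i)$, and let $\Theta_i$ be the ball of radius 2. The two features have disjoint supports, so $|\phi_i|\le1$ and $\zeta>0$. Finally, put

$$
m_{ij}(\omega,\omega')=a_{ij}\frac{V_i(\omega)\Delta_j(\omega')\bar\mu(\omega')}{Q(\omega,\omega')}\quad\text{on }\Omega\times\Omega,
$$

and $m_{ij}=0$ on transitions involving a hub. The resulting coupling operator is $F\mapsto a_{ij}\langle\Delta_j,F\rangle_\mu V_i$, which has norm $a_{ij}$.

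**Step 4: The ground truth.** The kernel $P$ preserves the space of functions that take a common value at all hubs. On this space, neither $P$ nor $\|\cdot\|_\mu$ depends on $\eta$. So the functions

$$
H_i=(I-\gamma_iP)^{-1}\Big(Y_i+\sum_{j<i}a_{ij}\langle\Delta_j,H_j\rangle_\mu V_i\Big)
$$

do not depend on $\eta$. Since $\gamma_iPB_i=\eta Y_i$ and $\langle\Delta_j,B_j\rangle_\mu=0$, substitution in the Bellman equation gives

$$
G_i=B_i+\eta H_i .
$$

We claim that $\|H_i-r_i\Delta_i\|_\mu\to0$ as $n\to\infty$. By the definition of $\chi_i$, every move $\omega\to\omega'$ of $Q_0$ satisfies $\tilde\Delta_i(\omega')=V_i(\omega)$. Thus $Q_0\tilde\Delta_i=V_i\cdot Q_0\mathbf 1$. Moreover, $Q_0\mathbf 1=1$ whenever all coordinates of $\xi$ are at most $n-2$. Cauchy–Schwarz gives $|\mu_0(\tilde\Delta_i)\bar\mu(V_i)|\le1$. Therefore

$$
\langle P\tilde\Delta_i,V_i\rangle_\mu\ge(1-2/n)(1-1/n)^4-1/n\longrightarrow1 .
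$$

Since $\|P\tilde\Delta_i\|_\mu\le1=\|V_i\|_\mu$ and $\|\tilde\Delta_i-\Delta_i\|_\mu\le1/n$, we obtain $\|P\Delta_i-V_i\|_\mu\to0$. By (9),

$$
(I-\gamma_iP)(H_i-r_i\Delta_i)=\gamma_ir_i(P\Delta_i-V_i)+\sum_{j<i}a_{ij}\langle\Delta_j,H_j-r_j\Delta_j\rangle_\mu V_i .
$$

The inverse of $I-\gamma_iP$ has norm at most $1/(1-\gamma_i)$, so the claim follows by induction on $i$.

Given $\iota\in(0,1)$, fix $n$ so that $\|H_i-r_i\Delta_i\|_\mu\le\iota b_i$ for all $i$. We have $\|r_i\Delta_i-r_i\cos t_i\,f_i\|_\mu=r_i\sin t_i=b_i$. For small $\eta_0$, the function $B_i+\eta r_i\cos t_i\,f_i$ has its parameter in $\Theta_i$. The approximation error of $G_i$ is thus at most $\tau b_i$, where $\tau=(1+\iota)\eta_0$. Since $\Delta_i$ is supported on $\Omega$ and $b_i\le r_i$, we also have

$$
\|H_i\mathbf 1_\Omega\|_\mu\ge(1-\iota)r_i. \tag{10}
$$

None of these choices depends on $T$.

**Step 5: The sign is hidden.** The family consists of the $N$-fold expansions for both signs of $\eta$ and all labellings. Properties 1 and 2 have been verified above. Take $N$ large enough that $\Pr(\mathcal E)\ge1-\iota$ in Lemma 3.

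Define the *record* of a sampled transition to be its pair of types, with the label of $x$ erased when $x'$ is a hub. The law of the record does not depend on $\eta$, because $D$ gives the two labels equal mass and $Y_i$ is odd in the label. The observed signals and couplings are functions of the record.

By Lemma 3, consider the joint law of the data, the test state $x_0$ and its type $\omega_0$, restricted to $\mathcal E\cap\{\omega_0\in\Omega\}$. This law is the same for both signs of $\eta$. On that event, $G_i(x_0)=\pm\eta_0H_i(\omega_0)$.

The risk equals $\mathbb E(\hat G_i(x_0)-G_i(x_0))^2$, and $\frac12(c-h)^2+\frac12(c+h)^2\ge h^2$ for all real $c$ and $h$. By (10), the average risk is at least

$$
\Pr(\mathcal E)\,\eta_0^2\|H_i\mathbf 1_\Omega\|_\mu^2\ge\frac{(1-\iota)^3}{(1+\iota)^2}(\tau r_i)^2 .
$$

Choosing $\iota$ small enough proves property 3. ∎

### D.3 Proof of Theorem 4

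In both parts, each state carries a visible sign $c$. Take $B_1=c$, and for $i\ge2$ take $B_i=0$ and $m_{i,i-1}=1$. All other couplings are zero. Let $\phi_i=(1,c)/\sqrt2$, and let $\Theta_i$ be the ball of radius 2.

In each construction, under $\mu$ and given $y$, the sign of $z$ has a fixed mean $p$. The Bellman equations then give

$$
G_1=c+\frac{\gamma p}{1-\gamma},\qquad G_i=\frac p{(1-\gamma)^i}\quad(i\ge2).
$$

If $|p|\le(1-\gamma)^k/2$, the problem is realizable and $\zeta=(1-|p|)/2\ge1/4$. Reversing the sign of $p$ shifts $G_k$ by a constant of magnitude $2\Gamma$, where $\Gamma\ge\gamma|p|/(1-\gamma)^k$.

**(a)** Let $\mathcal X=\{\pm1\}$, let every row of $P$ have mean $p=\pm1/(4\sqrt T)$, and let $D=\mu$. The data are $2T$ independent signs. The Kullback–Leibler divergence between the two data laws is

$$
2T|p|\log\frac{1+|p|}{1-|p|}\le\frac{4Tp^2}{1-|p|}\le\frac13 .
$$

By Pinsker's inequality, their total variation distance is below $1/2$. Both stationary distributions dominate $3/4$ times the uniform distribution. Integrating over the common part of the two data laws, the average risk is at least

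$$
\frac38\Gamma^2\ge\frac{\gamma^2}{50(1-\gamma)^{2k}T}.
$$

**(b)** The types are $(c,\ell)\in\{\pm1\}^2$, and $D$ is uniform. The chain moves from $(c,\ell)$ to $(\ell,\ell')$, where $\ell'$ is a fresh sign of mean $p=\pm\varepsilon/2$. Then $\rho(c,\ell)=(1+pc)(1+p\ell)$. Under $\mu$, the visible sign of $x$ is independent of $x'$ and has mean $p$, as required for the backward direction.

The constant weight $w=(1+\varepsilon)(1-\varepsilon/2)^2$ satisfies $|w/\rho-1|\le\varepsilon$, because $(1+\varepsilon)(2-\varepsilon)^2\ge(1-\varepsilon)(2+\varepsilon)^2$.

Under $D$, the cells of $x$ and $x'$ are independent uniform signs, whatever $p$ is. Take the $N$-fold expansion with a uniform labelling and $\Pr(\mathcal E)\ge1/2$. By Lemma 3, the law of the data given $\mathcal E$ does not depend on $p$.

The function $G_k$ does not depend on the labelling, and $\mu\ge D/4$. The average risk is therefore at least

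$$
\frac18\Gamma^2\ge\frac{\gamma^2\varepsilon^2}{32(1-\gamma)^{2k}}.\qquad∎
$$
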